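# The critical sample size of bounded isotonic regression under every Gaussian copula

Claude

*Autonomous unpublished manuscript*

**Abstract:** Isotonic regression overfits when too few observations are comparable. Luss and Rosset proposed to control this by penalizing the range of the fit, and suggested that correlation among the covariates may keep the method useful in higher dimension. We determine when it does, for every Gaussian copula and with no condition on the dimension or the correlation matrix. The answer is a critical sample size, the exponential of the least mutual information in an ordered coupling of the design with a translate of itself. Above this size isotonic regression is consistent. At or below it, no choice of the range penalty gives consistency. At a sharp transition the fit has a universal limit, which depends on the design only through one linear index and one number. For pure noise and a class of signals we find this limit explicitly: each response is clipped to an interval that moves with the index. This yields the limiting risk, degrees of freedom, regularization path and out-of-sample predictions. We evaluate the critical size for weakly dependent covariates and for covariates with a common factor.

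**MSC 2020 subject classifications:** Primary 62G08; secondary 62G20, 49Q22.

**Keywords and phrases:** Multivariate isotonic regression, range regularization, Gaussian copula, phase transition, entropic optimal transport.

## 1. Introduction

Monotonicity is often the only thing known about a regression function. Suppose we observe independent pairs

$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n,$$

where $X_i\in\mathbb R^d$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ is independent of $X_i$. Write $\preceq$ for the coordinate-wise order, $y=(Y_i)$ and $\theta=(f(X_i))$. Let $\mathcal K$ be the cone of vectors $\vartheta\in\mathbb R^n$ with $\vartheta_i\le\vartheta_j$ whenever $X_i\preceq X_j$. Bounded isotonic regression (BIR), as defined by Luss and Rosset [19], is

$$\hat\theta^\lambda=\operatorname*{argmin}_{\vartheta\in\mathcal K}\ \sum_i(Y_i-\vartheta_i)^2+\lambda\,(\max_i\vartheta_i-\min_i\vartheta_i).\tag{1}$$

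Ordinary isotonic regression is $\hat\theta=\hat\theta^0$. Put $\operatorname{clip}(x;a,b)=\max(a,\min(x,b))$. Theorem 1 of [19] states that, for any partial order,

$$\hat\theta_i^\lambda=\operatorname{clip}(\hat\theta_i;a,b),\qquad 2\sum_i(a-\hat\theta_i)_+=2\sum_i(\hat\theta_i-b)_+=\lambda,\tag{2}$$

until the two levels meet, after which the fit is constant. Chen et al. [7] obtained the constrained version independently.

The reason for the penalty is overfitting. With 12000 observations of independent covariates, Luss and Rosset obtained useful models in dimension eight but not in dimension ten. They closed their paper by suggesting that real covariates, which often lie near a low-dimensional space, may allow the method to go further. This raises two questions. Which feature of the covariate distribution decides whether BIR overfits? And what does the fit look like as it begins to fail?

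We answer these questions for Gaussian copulas. Strictly increasing transformations of single covariates do not change $\mathcal K$, so we take $X\sim\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite. All limits are as $n\to\infty$ with $\sigma$ fixed, and **$d$ and $\Sigma$ may depend on $n$ in any way**. With $I(\cdot\,;\cdot)$ denoting mutual information, define

$$F(h)=\inf\{I(X;X'):\ X\sim\mathcal N(0,\Sigma),\ X'\sim\mathcal N(h,\Sigma),\ X\preceq X'\text{ a.s.}\},$$

$$N(t)=\exp\Big(\min\{F(h):\ h^T\Sigma^{-1}h\le t^2\}\Big),\qquad t>0.\tag{3}$$

We call $N(t)$ the *critical sample size* at resolution $t$.

In Section 2 we prove that isotonic regression is consistent if $n/N(t)\to\infty$ for every $t>0$. If this fails, BIR is inconsistent at every bounded signal whose variance stays away from zero, even when an oracle chooses $\lambda$.

In Section 3 we suppose that the limit of $n/N(t)$ jumps from $0$ to $\infty$ at $t=\delta$. There is then a standard normal linear index $T$ of the covariates such that, for pure noise,

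$$\hat\theta_i\approx\operatorname{clip}\big(Y_i;\ c(T_i-\delta/2),\ c(T_i+\delta/2)\big).$$

Here $c(s)$ is the expectile [21] of the noise at level $1/(1+e^{-\delta s})$. The same formula holds for every $\Sigma$. We extend it to a class of signals and to the whole BIR path. Section 4 evaluates $N(t)$ in examples.

Existing risk bounds for multivariate isotonic regression mostly concern fixed $d$, with lattice designs or densities bounded above and below. Chatterjee et al. [6], Han et al. [13] and Han [12] obtain the rate $n^{-1/d}$ for least squares up to logarithms, and Deng and Zhang [9] treat a block estimator. Gamarnik and Gaudio [11] let $d$ grow under sparsity. For independent covariates, Brightwell [2] bounds the largest antichain in fixed dimension, while Bollobás and Brightwell [1] and Ilienko and Jin [15] study chains and Pareto points in growing dimension. These results do not give a threshold for dependent covariates or a limit for the fit.

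Several of our tools are borrowed. The problem defining $F$ is a Schrödinger problem [16], and Butucea et al. [4] solved it for ordered real variables. The class of potentials in Lemma 1 adapts the entropic proof of Caffarelli's contraction theorem [5] by Fathi et al. [10]; see also Chewi and Pooladian [8]. Lemma 4 is a soft-covering argument in the sense of Han and Verdú [14], and antichains were used for risk lower bounds in [13]. The main new step is that the order is invariant under dilation, which forces the potentials to be nearly linear, with an error bound that does not involve $d$.

## 2. Critical sample size for bounded isotonic regression

Throughout Sections 2 and 3 we whiten the covariates. Thus $X$ has the standard Gaussian law $\gamma$, and $x\preceq x'$ means $x'-x\in Q$, where $Q=\Sigma^{-1/2}[0,\infty)^d$. The constraint in (3) becomes $|h|\le t$. We write $\varrho_h(x)=e^{\langle h,x\rangle-|h|^2/2}$ for the density of $\mathcal N(h,I)$ with respect to $\gamma$. Densities of pairs, and the relative entropy $\mathrm{KL}(\cdot)$, are taken with respect to $\gamma\otimes\gamma$.

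### 2.1. Derivation of the optimal coupling

We need the coupling problem for slightly more general sets than $Q$. Let $C\subset\mathbb R^d$ be closed and convex with nonempty interior, and suppose $sC\subset C$ for all $s\ge1$. Define

$$F_C(h)=\inf\{\mathrm{KL}(\pi):\ Z\sim\gamma,\ Z'\sim\gamma\text{ and }Z'-Z+h\in C\text{ under }\pi\}.$$

Then $F=F_Q$.

**Lemma 1.** *The function $F_C$ is convex and lower semicontinuous. It is finite exactly on $\operatorname{int}C$ and differentiable there. For $h\in\operatorname{int}C$, put $v=-\nabla F_C(h)$. The optimal $\pi$ is log-concave and has density*

$$\exp\{F_C(h)-\langle v,z'-z\rangle+\alpha(z)+\beta(z')\}\ \mathbb I\{z'-z+h\in C\}.\tag{4}$$

*Here $\alpha,\beta$ are convex and differentiable, they and their gradients have $\gamma$-mean zero, and*

$$\gamma(\alpha^2)+\gamma(\beta^2)\le\gamma(|\nabla\alpha|^2)+\gamma(|\nabla\beta|^2)\le\langle v,h\rangle.\tag{5}$$

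*Proof.* *Finiteness.* If $h\in\operatorname{int}C$, draw $Z,Z'$ conditionally independently from a common cell of a fine grid. The mutual information is the entropy of the cell, which is finite. If $h\notin\operatorname{int}C$, there is $w\neq0$ for which the constraint forces $\langle w,Z'-Z\rangle\ge0$. This variable has mean zero, so every feasible coupling is singular. Lower semicontinuity follows from tightness of the couplings, closedness of $C$ and lower semicontinuity of relative entropy.

*Potentials.* Fix $h\in\operatorname{int}C$. Let $\mathcal C$ be the class of functions $\varphi$ such that $\varphi$ and $|z|^2/2-\varphi$ are both convex. These have Lipschitz gradients, and their Hessians have eigenvalues in $[0,1]$ almost everywhere. For $\varphi,\psi\in\mathcal C$ set

$$G(h)=\iint e^{\varphi(z)+\psi(z')}\,\mathbb I\{z'-z+h\in C\}\,d\gamma(z)\,d\gamma(z').$$

The variational inequality for relative entropy gives

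$$F_C(h)\ge\gamma(\varphi)+\gamma(\psi)-\log G(h).\tag{6}$$

Maximize the right side subject to $\varphi(0)=\psi(0)=0$. The zero pair gives a nonnegative value. We have $0\le\varphi(z)-\langle\nabla\varphi(0),z\rangle\le|z|^2/2$, and likewise for $\psi$, so $\gamma(\varphi)+\gamma(\psi)\le d$. The region of integration contains a neighborhood of the origin, so $G(h)\to\infty$ as $|\nabla\varphi(0)|+|\nabla\psi(0)|\to\infty$. Pairs with nonnegative value are therefore precompact under locally uniform convergence. By dominated convergence and Fatou's lemma, a maximizer $(\varphi,\psi)$ exists.

Define $\varphi^*$ by

$$e^{-\varphi^*(z)}=(2\pi)^{-d/2}\int_{C-h}e^{\psi(z+s)-|z+s|^2/2}\,ds.$$

After multiplication by $e^{|z|^2/2}$, the right side is an integral of log-convex functions of $z$, and hence is log-convex. It is finite almost everywhere because $G(h)<\infty$, so it is finite everywhere. The right side itself is log-concave by Prékopa's theorem [22], which says that marginals of log-concave functions are log-concave. Hence $\varphi^*\in\mathcal C$.

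Replacing $\varphi$ by $\varphi^*$ increases the objective by $\log\gamma(e^{\varphi-\varphi^*})-\gamma(\varphi-\varphi^*)$. By Jensen's inequality and maximality, $\varphi-\varphi^*$ is constant. The same argument applies to $\psi$. After normalization, the measure in the definition of $G(h)$ is therefore a log-concave law $\pi$ with both marginals equal to $\gamma$. It gives equality in (6), so it is optimal. It is unique by strict convexity of relative entropy.

With these potentials fixed, $G$ is log-concave in its argument by Prékopa's theorem. So (6) gives a convex minorant of $F_C$ that touches it at $h$. As $h\in\operatorname{int}C$ was arbitrary, $F_C$ is convex.

*Near linearity.* Put $A=|z|^2/2-\varphi$ and $B=|z|^2/2-\psi$, and let $p$ be the Lebesgue density of $\pi$. If an invertible affine map $\Theta$ sends the support of $\pi$ into itself, then $|\det\Theta|\,E_\pi[(p\circ\Theta)/p]\le1$. By Jensen's inequality,

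$$E_\pi[\log p-\log p\circ\Theta]\ge\log|\det\Theta|.$$

Taking $\Theta(z,z')=(z+w,z'+w)$ shows that $E[A(Z+w)+B(Z'+w)]$ is minimized at $w=0$. Thus $\gamma(\nabla\varphi)=-\gamma(\nabla\psi)$. Call this vector $v$; we identify it with $-\nabla F_C(h)$ below.

Next take $\Theta(z,z')=(sz,\ sz'+(s-1)h)$ with $s\ge1$. This gives

$$E[A(sZ)+B(sZ'+(s-1)h)]-E[A(Z)+B(Z')]\ge2d\log s.$$

Differentiate at $s=1$. The terms equal to $2d$ cancel, and Gaussian integration by parts leaves

$$\gamma(\Delta\varphi)+\gamma(\Delta\psi)\le\langle v,h\rangle.$$

Let $\alpha=\varphi-\gamma(\varphi)-\langle v,\cdot\rangle$ and $\beta=\psi-\gamma(\psi)+\langle v,\cdot\rangle$, which gives (4). Two applications of the Gaussian Poincaré inequality yield

$$\gamma(\alpha^2)\le\gamma(|\nabla\alpha|^2)\le\gamma(\|\nabla^2\varphi\|_{\mathrm F}^2)\le\gamma(\Delta\varphi).$$

The same holds for $\beta$, and (5) follows.

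*Differentiability.* Let $\nu$ be any law with finite second moments under which $Z'-Z+h-\xi\in C$. Its relative entropy with respect to the law of $(Z,Z'+\xi)$ under $\pi$ is nonnegative. Using (4) and $\beta(z'-\xi)\ge\beta(z')-\langle\xi,\nabla\beta(z')\rangle$, we obtain

$$\begin{aligned}\mathrm{KL}(\nu)\ge{}&F_C(h)+\langle v,\xi\rangle-|\xi|^2/2\\&+E_\nu\big[\alpha(Z)+\beta(Z')-\langle v,Z'-Z\rangle+\langle\xi,Z'-\nabla\beta(Z')\rangle\big].\end{aligned}\tag{7}$$

The expectation vanishes if both marginals of $\nu$ are $\gamma$. Hence $F_C(h-\xi)\ge F_C(h)+\langle v,\xi\rangle-|\xi|^2/2$, and by convexity $-v$ is a subgradient at $h$.

It remains to show that $v$ is continuous in $h$. If $h_k\to h$, the precompactness above is uniform in large $k$. By Fatou's lemma and continuity of $F_C$ on $\operatorname{int}C$, every limit of maximizing pairs is a maximizing pair for $h$. The unique optimal coupling determines $\nabla\varphi$ everywhere, so $v(h_k)\to v(h)$. A convex function with a continuous selection of subgradients is differentiable. □

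Return to $C=Q$. The vector $v$ is never zero. Otherwise (5) would give $\alpha=\beta=0$, and $\gamma(Q-h+z)$ would not depend on $z$, which is false. So $F$ has a unique minimizer $h(t)$ on the ball of radius $t$, and

$$h(t)=tu,\qquad v=\kappa u,\qquad |u|=1,\quad\kappa>0,$$

where $u$ and $\kappa$ depend on $t$. The function $\log N$ is convex and strictly decreasing, and the gradient inequality for $F$ gives

$$\log N(t')\ge\log N(t)-\kappa\,(t'-t)\qquad\text{for all }t'>0.\tag{8}$$

We call $T=\langle u,X\rangle$ the *index* at resolution $t$. Note that $u\in Q$. Also, $T$ is an isotonic function of $X$, because $\varphi^*$ is isotonic and $v=\gamma(\nabla\varphi^*)$.

### 2.2. Comparable pairs in the sample

The next lemma shows that typical comparable pairs with index gap below $t$ are rare on the scale $1/N(t)$.

**Lemma 2.** *Let $t,M>0$, and let $X,X'\sim\gamma$ be independent with indices $T,T'$ at resolution $t$. There is a set $A_M$ with $\gamma(A_M^c)\le2M^{-2}+e^{t^2/2}M^{-1}$ such that, for every $\eta>0$,*

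$$P(X,X'\in A_M,\ X\preceq X',\ T'-T\le t-\eta)\le\frac{\exp\{-\kappa\eta+2M\sqrt{\kappa t}+tM+t^2/2\}}{N(t)}.$$

*Proof.* Take $h=h(t)$ in Lemma 1 and set

$$A_M=\{x:\ |\langle u,x\rangle|\le M,\ \alpha(x)\ge-M\sqrt{\kappa t},\ \beta(x-h)\ge-M\sqrt{\kappa t}\}.$$

The bound on $\gamma(A_M^c)$ follows from (5), Chebyshev's inequality and the Cauchy–Schwarz bound $P(X-h\in E)\le e^{t^2/2}\gamma(E)^{1/2}$. On $\{x\preceq x'\}$, the law of $(Z,Z'+h)$ has density

$$N(t)\exp\{-\kappa(\langle u,x'-x\rangle-t)+\alpha(x)+\beta(x'-h)\}\,\varrho_h(x').$$

On the stated event this is at least the reciprocal of the claimed bound, and it integrates to one. □

In the other direction, we want an ordered coupling whose density is much smaller than $n$. Call a sequence of functions $L\ge0$ a *transport to $h$* if $L(x,x')=0$ unless $x\preceq x'$, and

$$\sup L=o(n),\qquad\int L(x,\cdot)\,d\gamma\le1,\qquad\int L(\cdot,x')\,d\gamma\le\varrho_h(x'),\qquad\iint L\,d\gamma\,d\gamma\to1.$$

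Multiplying $L$ by $\min(1,\varrho_{h'}/\varrho_h)(x')$ changes the bound on the second marginal to $\varrho_{h'}$. The mass lost is at most the total variation distance between the two Gaussians, which is at most $|h-h'|$. We refer to this as *retargeting*.

The optimal coupling does not immediately give a transport, because the linear term in (4) may fluctuate. We control that term by cutting $Q$ with a half-space.

**Lemma 3.** *Fix $0<t'<t$. If $n/N(t')\to\infty$, there is a transport to $h(t)$.*

*Proof.* Let $h=tu$, $v=\kappa u$ and $\pi$ belong to resolution $t$. Put $\Lambda=\log(n/N(t))$, which tends to infinity, and $\eta=(t-t')/2$. By (8), $\kappa\eta\le\Lambda/2$ for large $n$. Constants in this proof depend only on $t$ and $t'$.

*Step 1: restricting $\pi$ without moving the mean displacement.* Under $\pi$, the vector $D=Z'-Z$ is centered and log-concave, and $\operatorname{Var}\langle u,D\rangle\le4$. An isotropic log-concave density in dimension one or two is bounded below by a positive absolute constant on the ball of radius $1/9$ [17, Theorem 5.14]. Apply this to the standardized projection of $D$ on the span of $u$ and any vector $w$. We get a constant $M$, depending only on $\eta$, such that

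$$\pi(\langle u,D\rangle\ge-\eta,\ \langle w,D\rangle\ge0)\ge1/M\qquad\text{for all }w.$$

Consider the probability measures $\nu\le M\pi$ supported on $\{\langle u,D\rangle\ge-\eta\}$. Their means $E_\nu D$ form a compact convex set. By the last display, this set meets every half-space $\{\langle w,\cdot\rangle\ge0\}$, so it contains zero. Choose $\nu$ with $E_\nu D=0$. By (4) and (5),

$$\mathrm{KL}(\nu)\le\log M+\log N(t)+E_\nu[\alpha(Z)+\beta(Z')]\le\log N(t)+O(\sqrt\Lambda).\tag{9}$$

*Step 2: restoring the marginals.* Let $C=Q\cap\{x:\langle u,x\rangle\ge t-\eta\}$. Lemma 1 applies to $C$, and $h\in\operatorname{int}C$. Let $\xi$ minimize

$$F_C(h+\xi)+\langle v,\xi\rangle+\Lambda|\xi|^2/2.$$

Put $\tilde h=h+\xi$, and let $\tilde\pi,\tilde v,\tilde\alpha,\tilde\beta$ be given by Lemma 1 for $C$ and $\tilde h$. The first-order condition is $\tilde v=v+\Lambda\xi$, so $\langle\tilde v,\tilde h\rangle=O(\Lambda(1+|\xi|)^2)$.

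Under $\nu$ we have $D+\tilde h-\xi\in C$, so (7) applies at $\tilde h$. Use $E_\nu D=0$, and bound the other expectations by means of $\nu\le M\pi$ and (5). Together with (9), this gives

$$F_C(\tilde h)+\langle v,\xi\rangle+\Lambda|\xi|^2\le\log N(t)+O\big(\sqrt\Lambda\,(1+|\xi|)^2\big).$$

On the other hand, $F_C(\tilde h)\ge F_Q(\tilde h)\ge\log N(t)-\langle v,\xi\rangle$. It follows that $|\xi|\to0$, and then that $F_C(\tilde h)\le\log N(t)+o(\Lambda)$.

*Step 3: bounding the density.* Under $\tilde\pi$ we have $\langle u,D\rangle\ge-\eta-|\xi|$. Its log-density at $(Z,Z')$ is therefore at most

$$F_C(\tilde h)+\kappa(\eta+|\xi|)+\Lambda|\langle\xi,D\rangle|+\tilde\alpha(Z)+\tilde\beta(Z')\le\log n-\Lambda/2+o_P(\Lambda).$$

The pair $(Z,Z'+\tilde h)$ is ordered. Its density has the additional factor $\varrho_{\tilde h}(Z'+\tilde h)=O_P(1)$. Set this density to zero wherever it exceeds $ne^{-\Lambda/4}$. The result is a transport to $\tilde h$, which we retarget to $h$. □

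We now pass from couplings to the sample. Let $\langle a,b\rangle_n=n^{-1}\sum_ia_ib_i$, with norm $\|\cdot\|_n$. Write $\Pi$ for projection onto $\mathcal K$ and $\mathcal K^\circ$ for the polar cone. Recall that $y-\Pi y$ is the projection of $y$ onto $\mathcal K^\circ$ and is orthogonal to $\Pi y$. We say that a random vector is *close* to a set if its expected squared $\|\cdot\|_n$-distance from the set tends to zero.

**Lemma 4.** *Let $w(x,x')\ge0$ vanish unless $x\preceq x'$, with $\sup w=o(n)$ and $\iint w\,d\gamma\,d\gamma=O(1)$. Let $p,p'$ be its two marginal densities. Let $a,a'\ge0$ be functions of $(X,\varepsilon)$ which, given $X$, have mean one and uniformly bounded second moments. Then the vector*

$$b_i=p(X_i)\,a(X_i,\varepsilon_i)-p'(X_i)\,a'(X_i,\varepsilon_i)$$

*is close to $\mathcal K^\circ$.*

*Proof.* Put $W_{ij}=w(X_i,X_j)\,a(X_i,\varepsilon_i)\,a'(X_j,\varepsilon_j)$ and $\hat b_i=(n-1)^{-1}\sum_{j\ne i}(W_{ij}-W_{ji})$. For $\vartheta\in\mathcal K$,

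$$(n-1)\sum_i\hat b_i\vartheta_i=\sum_{i\ne j}W_{ij}(\vartheta_i-\vartheta_j)\le0,$$

so $\hat b\in\mathcal K^\circ$. Given observation $i$, $\hat b_i$ is an average of independent terms with mean $b_i$. Hence $E(\hat b_i-b_i)^2\le4EW_{12}^2/(n-1)=O(\sup w/n)\to0$. □

### 2.3. The threshold for consistency

**Theorem 5.** *Let $d$, $\Sigma$ and $f$ depend on $n$ in any way.*

(a) *If $n/N(t)\to\infty$ for every $t>0$, then $E\|\hat\theta-\theta\|_n^2\to0$, uniformly over isotonic $f$ with $Ef(X)^2$ bounded by a given constant.*

(b) *Suppose $n/N(t)$ is bounded for some $t>0$. If $f$ is uniformly bounded and $\liminf\operatorname{Var}f(X)>0$, there is $c_0>0$ such that*
$$P\Big(\inf_{\lambda\ge0}\|\hat\theta^\lambda-\theta\|_n\ge c_0\Big)\to1.$$

(c) *If $n/N(t)\to0$ for every $t>0$ and $f$ is uniformly bounded, then $E\|\hat\theta-y\|_n^2\to0$.*

If the hypothesis of (a) fails, that of (b) holds along a subsequence. So the condition in (a) is necessary and sufficient.

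*Proof.* (a) Fix $t>0$. Retarget the transport of Lemma 3 from $h(t)$ to $0$. This gives $w$ with $p,p'\le1$ and mass at least $1-t-o(1)$. Apply Lemma 4 with $a$ and $a'$ proportional to the positive and negative parts of $\varepsilon$. The vector $p(X_i)(\varepsilon_i)_+-p'(X_i)(\varepsilon_i)_-$ is close to $\mathcal K^\circ$, and its mean squared distance from $\varepsilon$ is at most $\sigma^2(t+o(1))$. Since $t$ is arbitrary, $E\|\Pi\varepsilon\|_n^2\to0$. For $\theta\in\mathcal K$,

$$\|\hat\theta-\theta\|_n^2\le\langle\varepsilon,\hat\theta-\theta\rangle_n\le\|\Pi\varepsilon\|_n\|y\|_n-\langle\varepsilon,\theta\rangle_n.$$

Taking expectations proves (a).

(b) Let $\omega$ be the size of the largest antichain in the sample. Retain each observation in $A_M\cap\{|T|\le t/4\}$ independently with probability $q$, and then delete one member of each comparable pair. Use Lemma 2 with $\eta=t/2$, noting that $-\kappa t/2+2M\sqrt{\kappa t}\le2M^2$. We obtain

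$$\frac{E\omega}{n}\ge q\big(P(|T|\le t/4)-\gamma(A_M^c)\big)-q^2e^{2M^2+tM+t^2/2}\frac n{N(t)}.\tag{10}$$

Choosing $M$ large and then $q$ small shows that $\liminf E\omega/n>0$.

Let $\Gamma=\max_U\langle\varepsilon,\mathbb I_U\rangle_n$, where $U$ ranges over upper sets. The points strictly above an antichain, together with those of its members that have positive noise, form an upper set. Hence $E\Gamma\ge\sigma E\omega/(n\sqrt{2\pi})$. Replacing one observation changes $n\Gamma$ by at most the sum of the two absolute errors, so $\operatorname{Var}\Gamma=O(1/n)$ by the Efron–Stein inequality. Thus $\Gamma$ exceeds a positive constant with probability tending to one.

Fix $\lambda$, and put $r=y-\hat\theta^\lambda$ and $\ell=\|\hat\theta^\lambda-\theta\|_n$. Perturbing the solution of (1) in the direction $\mathbb I_U$ gives $2n\langle r,\mathbb I_U\rangle_n\le\lambda$. Rescaling the solution gives $2n\langle r,\hat\theta^\lambda\rangle_n=\lambda\operatorname{range}(\hat\theta^\lambda)$. Therefore

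$$\max_U\langle r,\mathbb I_U\rangle_n\cdot\operatorname{range}(\hat\theta^\lambda)\le\langle r,\hat\theta^\lambda\rangle_n.$$

Let $s_n$ be the empirical standard deviation of $\theta$. The range of a vector is at least its standard deviation, so for all $\lambda$ simultaneously,

$$(\Gamma-\ell)_+(s_n-\ell)_+\le\langle\varepsilon,\theta\rangle_n+\ell\,(\|\varepsilon\|_n+\|\theta\|_n).$$

With probability tending to one, $\Gamma$ and $s_n$ are bounded below and the two norms are bounded above. Also $\langle\varepsilon,\theta\rangle_n\to0$ in probability. This forces $\ell\ge c_0$.

(c) In (10) take $q=1$, and let $n$, $M$ and $t$ tend to infinity in that order. Then $E\omega/n\to1$. The values $\operatorname{clip}(Y_i;-K,K)$ on a largest antichain extend to a vector in $\mathcal K\cap[-K,K]^n$. Hence $E\|y-\hat\theta\|_n^2\le E(|Y_1|-K)_+^2+o(1)$, and we let $K\to\infty$. □

## 3. Properties of the fit at the critical sample size

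In this section we assume that, for some $\delta\in(0,\infty)$,

$$n/N(t)\to0\ \text{ for }t<\delta,\qquad n/N(t)\to\infty\ \text{ for }t>\delta.\tag{11}$$

This is a mild requirement. If $n/N(t)\to\infty$ for even one $t$, convexity of $\log N$ implies that every subsequence has a further subsequence satisfying either (11) or the hypothesis of Theorem 5(a).

For large $n$, define $\delta_n$ by $N(\delta_n)=n$, so that $\delta_n\to\delta$. From now on $u$, $\kappa$ and $T$ belong to resolution $\delta_n$.

### 3.1. Isotonic regression as local clipping

Fix a nondecreasing function $g$ with $Eg(T)^2<\infty$. For each $s\in\mathbb R$, define $c(s)$ as the solution $c$ of

$$E\big(g(s-\delta/2)+\varepsilon-c\big)_+=e^{-\delta s}\,E\big(c-g(s+\delta/2)-\varepsilon\big)_+.\tag{12}$$

The left side minus the right side decreases strictly from $+\infty$ to $-\infty$ in $c$, and increases strictly in $s$. So $c$ is well defined and strictly increasing. It also follows from (12) that $c(s)\to\pm\infty$ as $s\to\pm\infty$. Put

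$$c_\pm(s)=c(s\pm\delta/2),\qquad m(s,\varepsilon)=\operatorname{clip}\big(g(s)+\varepsilon;\ c_-(s),\ c_+(s)\big).$$

**Theorem 6.** *Assume (11). Suppose $f(X)=g(T)+f_0(X)+o(1)$ in mean square, where $f_0$ is isotonic, $Ef_0(X)^2$ is bounded and $E[f_0(X)T]\to0$. Then*

$$E\,\frac1n\sum_i\big(\hat\theta_i-f_0(X_i)-m(T_i,\varepsilon_i)\big)^2\to0.$$

When $f_0=0$, the fit thus behaves as if observation $i$ preceded observation $j$ exactly when $T_j-T_i>\delta$. Such a relation is a semiorder in the sense of Luce [18].

*Proof.* We verify the optimality conditions for the projection asymptotically. Put $V=g(T)+\varepsilon$ and

$$r=V-m=(V-c_+(T))_+-(c_-(T)-V)_+.$$

Let $\tau_+(s)$ and $\tau_-(s)$ be the conditional means of these two positive parts given $T=s$. With $\Phi'$ the standard normal density, (12) says that

$$\Phi'(s)\,\tau_+(s)=\Phi'(s+\delta)\,\tau_-(s+\delta).\tag{13}$$

*Orthogonality.* Equation (12) is the first-order condition for minimizing, over $c$,

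$$\Phi'(s-\tfrac\delta2)\,E\big(g(s-\tfrac\delta2)+\varepsilon-c\big)_+^2+\Phi'(s+\tfrac\delta2)\,E\big(c-g(s+\tfrac\delta2)-\varepsilon\big)_+^2.$$

Comparing with $c=0$ and integrating in $s$ gives $Er^2\le EV^2$. So $r$ and $m$ are square integrable. By (13) and $c_+(s)=c_-(s+\delta)$, we have $Er=0$ and $E[mr]=0$.

Since $u\in Q$, the function $E[f_0(X)\mid T=s]$ is nondecreasing in $s$. Any weak $L^2$ limit of these functions is nondecreasing and uncorrelated with $T$, and hence constant. Therefore

$$E[(f_0+m)\,r]\to0.\tag{14}$$

*Primal feasibility.* By (8) with $t=\delta_n$ and $t'=\delta+1$, we have $\kappa\to\infty$. For fixed $M$ and $\eta\in(0,\delta/2)$, Lemma 2 then gives

$$nP(X,X'\in A_M,\ X\preceq X',\ T'-T\le\delta-2\eta)\to0.\tag{15}$$

Discard the observations outside $A_M$ and those in a pair of the kind in (15). The expected fraction discarded is at most $\gamma(A_M^c)+o(1)$. On the remaining observations, the values

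$$\operatorname{clip}\big(V_i;\ c_-(T_i+\eta),\ c_+(T_i-\eta)\big)$$

are isotonic, because $T_j-T_i>\delta-2\eta$ implies $c_+(T_i-\eta)\le c_-(T_j+\eta)$. Clip these values to $[-K,K]$ and extend them to a vector in $\mathcal K\cap[-K,K]^n$. Now let $n\to\infty$, $M\to\infty$, $\eta\to0$ and $K\to\infty$, in that order. As $c$ is continuous almost everywhere, this shows that $(m(T_i,\varepsilon_i))$ is close to $\mathcal K$. Adding the isotonic vector $(f_0(X_i))$ preserves this.

*Dual feasibility.* For each $t>\delta$, Lemma 3 gives a transport to $h(t)$. For large $n$ we have $F(h(t))\le F(\delta_nu)$, so the gradient inequality gives $\langle u,h(t)\rangle\ge\delta_n$. Hence $|h(t)-\delta_nu|^2\le t^2-\delta_n^2$. Letting $t$ decrease to $\delta$ slowly with $n$ and retargeting, we obtain a transport $L$ to $\delta u$.

Regard $L$ as a measure on pairs. By (15), the bound $\sup L=o(n)$ and the bounds on its marginals, it gives vanishing mass to $\{T'-T\le\delta-2\eta\}$ for every $\eta>0$. The marginal bounds also make $T'-T$ uniformly integrable under $L$, and its integral tends to $\delta$. It follows that $T'-T\to\delta$ in $L$-measure.

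Fix $K$, put $\tau(s)=\tau_+(s)\,\mathbb I\{|s|\le K\}$, and take

$$w=L\cdot\min\{\tau(T),\ \tau(T'-\delta)\}.$$

By (13), the marginal densities of $w$ satisfy

$$p\le\tau_+(T)\,\mathbb I\{|T|\le K\},\qquad p'\le\tau(T-\delta)\,e^{\delta T-\delta^2/2}=\tau_-(T)\,\mathbb I\{|T-\delta|\le K\}.$$

Both upper bounds are bounded functions with integral $E\tau(T)$. The mass of $w$ tends to the same number, since $\tau$ is bounded and continuous almost everywhere. So $p$ and $p'$ differ from their upper bounds by $o(1)$ in $L^2$.

Apply Lemma 4 with $a=(V-c_+(T))_+/\tau_+(T)$ and $a'=(c_-(T)-V)_+/\tau_-(T)$ on $\{|T|\le K+\delta\}$, and with $a=a'=1$ elsewhere. Letting $K\to\infty$ shows that $(r_i)$ is close to $\mathcal K^\circ$.

*Conclusion.* Let $\vartheta\in\mathcal K$ and $b\in\mathcal K^\circ$, and write $\vartheta+b=\vartheta'+b'$ with $\vartheta'=\Pi(\vartheta+b)$. Then

$$\|\vartheta'-\vartheta\|_n^2=\langle\vartheta'-\vartheta,\ b-b'\rangle_n\le-\langle\vartheta,b\rangle_n.$$

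Take $\vartheta$ and $b$ to be the projections of $(f_0(X_i)+m(T_i,\varepsilon_i))$ onto $\mathcal K$ and of $(r_i)$ onto $\mathcal K^\circ$. By (14), the expectation of the right side tends to zero. Since $E\|y-\vartheta-b\|_n^2\to0$ and $\Pi$ is nonexpansive, the theorem follows. □

### 3.2. Implications for the regularization path

Write $df(\lambda)=\sigma^{-2}E\sum_i\varepsilon_i\hat\theta_i^\lambda$ for the degrees of freedom of BIR; see [7, 19, 20] for its interpretation as an expected number of blocks. For $0\le\mu<E(m-Em)_+$, define $a_\mu<b_\mu$ by

$$E(a_\mu-m)_+=E(m-b_\mu)_+=\mu,$$

with $a_0=-\infty$ and $b_0=\infty$. For all other $\mu\ge0$ put $a_\mu=b_\mu=Em$. Let $m_\mu=\operatorname{clip}(m;a_\mu,b_\mu)$.

**Corollary 7.** *Assume the conditions of Theorem 6 with $f_0=0$, and let $\lambda/(2n)\to\mu$. Then $E\|\hat\theta^\lambda-(m_\mu(T_i,\varepsilon_i))\|_n^2\to0$. Consequently,*

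$$E\|\hat\theta^\lambda-\theta\|_n^2\to E(m_\mu-g(T))^2,$$

$$df(\lambda)/n\to P\big(\max(a_\mu,c_-(T))<g(T)+\varepsilon<\min(b_\mu,c_+(T))\big).$$

*Proof.* By (2) applied to an antichain, the map $\hat\theta\mapsto\hat\theta^\lambda$ is the proximal map of the range penalty. It is therefore nonexpansive, and by Theorem 6 we may apply it to the independent variables $m(T_i,\varepsilon_i)$ instead. The clipping levels then converge to $a_\mu,b_\mu$ by the law of large numbers, and uniform integrability gives convergence in mean square. Finally, $\sigma^{-2}E[\varepsilon m_\mu]=E[\partial m_\mu/\partial\varepsilon]$ by Stein's identity. □

If $g$ is bounded and $\mu>0$ is small, then $[a_\mu,b_\mu]$ contains the range of $g$, while $m$ is unbounded. So a penalty of order $n$ strictly lowers the limiting risk, and a penalty of order $o(n)$ leaves it unchanged.

The pure noise case also gives a floor for all signals. Let $R(\delta)=P(c_-(T)<\varepsilon<c_+(T))$, computed with $g=0$. Since $E[mr]=0$, Theorem 6 gives $E\|\Pi\varepsilon\|_n^2\to E[\varepsilon m]=\sigma^2R(\delta)$. For any $f$ we have $\varepsilon-(\hat\theta-\theta)\in\mathcal K^\circ$, so $\|\hat\theta-\theta\|_n\ge\|\Pi\varepsilon\|_n$. Thus, under (11),

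$$\liminf E\|\hat\theta-\theta\|_n^2\ge\sigma^2R(\delta)\qquad\text{for every }f,$$

and the bound is attained whenever $f=f_0$ in Theorem 6.

### 3.3. Implications for prediction

At a new point $X$, the predictions compatible with isotonicity form the interval with endpoints

$$\hat c_-=\max\{\hat\theta_i:X_i\preceq X\},\qquad\hat c_+=\min\{\hat\theta_i:X\preceq X_i\}.$$

**Corollary 8.** *Assume the conditions of Theorem 6, and let $X\sim\gamma$ be independent of the sample. Then $\hat c_\pm-f_0(X)-c_\pm(T)\to0$ in probability.*

*Proof.* Add the observation $(X,f_0(X)+z)$ to the sample, and let $f_0(X)+H(z)$ be its fitted value. Then $H(z)=z$ exactly when $f_0(X)+z\in[\hat c_-,\hat c_+]$. Indeed, such a response can be appended to $\hat\theta$ at no cost. Conversely, every vector in $\mathcal K$ extends to the new point, so if the new residual is zero, the remaining fit satisfies the optimality conditions for $\hat\theta$.

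The function $H$ is 1-Lipschitz, and each fitted value is the mean response on its level set [23]. Where $H(z)\ne z$, that level set has at least two members, so $H$ has slope at most $1/2$.

The proof of Theorem 6 applies unchanged to $n+1$ observations. The new error is independent of everything else and has full support. Hence $H(z)-\operatorname{clip}(z;c_-(T),c_+(T))\to0$ in probability, locally uniformly in $z$.

Fix $\eta\in(0,1/2)$ and put $\zeta=\eta\,(c_+(T)-c_-(T))$. With probability tending to one, $c_-(T)-\zeta$ and $c_+(T)+\zeta$ are not fixed points of $H$. Also, $H$ increases by more than $\zeta/2$ on each of $[c_-(T),c_-(T)+\zeta]$ and $[c_+(T)-\zeta,c_+(T)]$, so both contain fixed points. The fixed points form an interval, and this locates its endpoints to within $\zeta$. □

## 4. Examples

We return to the original coordinates and write $F_\Sigma$ for $F$. For $d=1$ and $\Sigma=1$, Theorem 5.4 of Butucea et al. [4] gives $F(a)=J(a)$, where

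$$J(a)=-1-E\log\{\Phi(W+a)-\Phi(W)\},\qquad W\sim\mathcal N(0,1),\quad a>0.$$

The function $J$ is convex and decreases strictly from $\infty$ to $0$. The following bounds are proved in the Appendix.

**Proposition 9.** *Let $h\in(0,\infty)^d$.*

(a) $\displaystyle 0\le F_\Sigma(h)-\tfrac12\log\det(2\pi\Sigma/e)+\sum_j\log h_j\le\tfrac16\sum_j(\Sigma^{-1})_{jj}\,h_j^2.$

(b) *If $\Sigma'-\Sigma$ is positive semidefinite, then $F_{\Sigma'}(h)\ge F_\Sigma(h)$. In particular, if the smallest eigenvalue of $\Sigma$ is at least $s^2>0$, then $F_\Sigma(h)\ge\sum_jJ(h_j/s)$.*

### 4.1. Weakly dependent covariates

Define

$$\Delta=\frac{(\det\Sigma)^{1/2}}{\max\{\prod_jq_j:\ q\in(0,\infty)^d,\ q^T\Sigma^{-1}q\le d\}}.$$

Use Proposition 9(a), taking $h=tq/\sqrt d$ with the maximizing $q$ for the upper bound. This gives

$$0\le\log N(t)-\log\Delta-\frac d2\log\frac{2\pi d}{et^2}\le\frac{t^2}6\operatorname{cond}(\Sigma),$$

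where $\operatorname{cond}$ is the condition number. Suppose $\operatorname{cond}(\Sigma)=o(d)$ and that

$$\delta=\lim\sqrt{2\pi d/e}\ (\Delta/n)^{1/d}\tag{16}$$

exists. Then Theorem 5(a), Theorem 6 or Theorem 5(c) applies according as $\delta$ is zero, positive and finite, or infinite.

For example, let $\Sigma_{jk}=\rho^{|j-k|}$ with $|\rho|<1$ fixed. The geometric mean of the maximizing $q$ lies between $(d/\mathbf 1^T\Sigma^{-1}\mathbf 1)^{1/2}$ and $(\mathbf 1^T\Sigma\mathbf 1/d)^{1/2}$, and both tend to $\sqrt{(1+\rho)/(1-\rho)}$. Since $\det\Sigma=(1-\rho^2)^{d-1}$, we get $\Delta^{1/d}\to1-\rho$. Positive serial correlation therefore lowers the critical size by an exponential factor, and negative serial correlation raises it.

For independent covariates, $\Delta=1$ and $T=d^{-1/2}\sum_jX^{(j)}$, where $X^{(j)}$ is the $j$th covariate. Any uniformly bounded isotonic function of $o(d)$ covariates can then serve as $f_0$. At $n=12000$, the expression in (16) is about $0.3$, $0.8$, $1.3$ and $1.9$ for $d=4,6,8,10$. These dimensions are too small for the limit to be more than a guide, but they suggest that the experiments of [19] lie inside the transition.

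### 4.2. Covariates with a common factor

Let $\Sigma$ be a correlation matrix. Suppose first that $\Sigma-\rho\mathbf 1\mathbf 1^T$ is positive semidefinite for a fixed $\rho>0$, so that the covariates share a factor. Then $h=t\sqrt\rho\,\mathbf 1$ is feasible in (3). Applying Proposition 9(b), and then (a) to $\Sigma+I$, gives $\log N(t)=O(d)$ for each $t$.

Suppose next that the smallest eigenvalue of $\Sigma$ is at least a fixed $s^2>0$, so that each covariate carries some noise of its own. Every feasible $h$ has $h_j\le t$, so $\log N(t)\ge d\,J(t/s)$.

When both conditions hold, Theorem 5 shows that **BIR is consistent if and only if $(\log n)/d\to\infty$**, whatever the remaining correlation structure.

If all correlations equal $\rho\in(0,1)$ we can be exact. With $b=\sqrt{\rho/(1-\rho)}$ and $0<\eta<t$,

$$d\,J\big(t\sqrt{b^2+1/d}\big)\le\log N(t)\le d\,J((t-\eta)b)+J(\eta).\tag{17}$$

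To see this, rescale so that $X^{(j)}=bS+W_j$ with independent standard normals $S,W_j$. The average entry of a feasible $h$ is at most $t\sqrt{b^2+1/d}$ by Cauchy–Schwarz, so the lower bound follows from Proposition 9(b) and convexity of $J$. For the upper bound, use independent optimal couplings that shift $S$ by $\eta$ and each $W_j$ by $(t-\eta)b$, and apply the data processing inequality.

For fixed $\rho$ and $(\log n)/d\to\chi\in(0,\infty)$, (17) shows that (11) holds with

$$\delta=\sqrt{(1-\rho)/\rho}\ J^{-1}(\chi).$$

By symmetry, $T$ is the standardized mean of the covariates. Theorem 6 then covers every signal $d^{-1}\sum_j\phi(X^{(j)})$ with $\phi$ bounded and nondecreasing.

Finally, $J(a)=O(e^{-a^2/9})$ as $a\to\infty$. This follows by writing $-1=E\log(1-\Phi(W))$ and splitting the expectation defining $J$ at $W=-a/2$. So if $d\ge2$ and $(1-\rho)\log d\to0$, then $N(t)$ stays bounded, and isotonic regression is consistent however large $d$ is relative to $n$.

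## 5. Discussion and conclusion

For Gaussian copulas, the quantity that decides whether isotonic regression overfits is the critical sample size (3). Range regularization can lower the risk within the transition, but cannot move the threshold for consistency. The proofs in Sections 2 and 3 use only that $Q$ is a closed convex pointed cone with nonempty interior, so they also apply to other orders, such as the positive semidefinite order on matrix covariates.

The suggestion of Luss and Rosset that structured covariates help is correct, with a qualification. A common factor reduces the logarithm of the critical size from order $d\log d$ to order $d$, and a nearly exact factor removes the dimension altogether. A large share of explained variance is not enough for this. Even when one component explains 99% of the variance, the critical size is exponential in $d$ if the rest is independent noise spread evenly over the covariates.

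Our results have three limits. First, although Theorem 5 covers all bounded isotonic signals, the exact limit is proved only for the signals in Theorem 6. Second, that theorem does not cover sequences for which $n/N(t)$ stays away from both zero and infinity on an interval of $t$. By Proposition 9(a), this can occur when $d=2$ and the correlation tends to $-1$. Third, the thresholds concern isotonic regression and BIR, and are not minimax lower bounds. For product distributions, methods based on Fourier expansions can learn monotone functions from far fewer observations [3].

## Appendix

### Proof of Proposition 9

(a) Write $\mathsf H$ for differential entropy. In any feasible coupling, the $j$th coordinate of $X'-X$ is nonnegative with mean $h_j$, so its entropy is at most $\log(eh_j)$. Hence

$$I(X;X')=\mathsf H(X')-\mathsf H(X'\mid X)\ge\tfrac12\log\det(2\pi e\Sigma)-\sum_j\log(eh_j),$$

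which is the lower bound.

For the upper bound, Jensen's inequality gives

$$\log\{\Phi(w+a)-\Phi(w)\}\ge\log a-\tfrac12\log(2\pi)-\frac1{2a}\int_0^a(w+s)^2\,ds.$$

Thus $J(a)\le\frac12\log(2\pi/e)-\log a+a^2/6$. Equivalently, the optimal ordered coupling of $W\sim\mathcal N(0,1)$ and $W'\sim\mathcal N(a,1)$ has $\mathsf H(W'\mid W)\ge\log(ea)-a^2/6$.

Starting from $X$, update the coordinates one at a time. At step $j$, write coordinate $j$ of the current Gaussian vector as its conditional mean given the other coordinates plus $s_jW$, where $s_j^{-2}=(\Sigma^{-1})_{jj}$. Replace $W$ by $W'$, drawn given $W$ from the above coupling with $a=h_j/s_j$.

Since $W$ is independent of the other coordinates, this step translates the law of the vector by $h_j$ in coordinate $j$. It never decreases that coordinate. The final vector $X'$ is therefore feasible, and the chain rule gives

$$\mathsf H(X'\mid X)\ge\sum_j\Big(\log(eh_j)-\frac{h_j^2}{6s_j^2}\Big).$$

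This proves the upper bound.

(b) Take a feasible coupling for $\Sigma'$ and center it, so that $X'-X+h\succeq0$. Write $X=Z+S$ with independent $Z\sim\mathcal N(0,\Sigma)$ and $S\sim\mathcal N(0,\Sigma'-\Sigma)$, and likewise $X'=Z'+S'$. Generate $(Z,S)$ from $X$ and $(Z',S')$ from $X'$ using independent randomization. Then $I(X;X')=I(Z,S;Z',S')$. By the chain rule, this is at least the expected relative entropy of the law of $(Z,Z')$ given $(S,S')$ with respect to $\mathcal N(0,\Sigma)^{\otimes2}$.

Let $\varphi,\psi$ and $G$ be the optimal potentials and their integral from the proof of Lemma 1, for $\Sigma$ and $h$, expressed in the original coordinates. Given $(S,S')$, the pair $(Z,Z')$ satisfies the order constraint with shift $h+S'-S$. The variational inequality and concavity of $\log G$ give

$$I(X;X')\ge E[\varphi(Z)+\psi(Z')]-E\log G(h+S'-S)\ge E[\varphi(Z)+\psi(Z')]-\log G(h)=F_\Sigma(h).$$

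The last claim follows by comparison with $s^2I$, because relative entropy with respect to a product measure is superadditive over coordinates. □
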